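# Consistency of logicDT: a short proof by comparison with the regression function

Claude

*Autonomous unpublished manuscript*

**Abstract** Logic decision trees (logicDT) predict an outcome from binary inputs by splitting on Boolean conjunctions that are selected by simulated annealing. Lau, Schikowski, and Schwender (2024) proved that this procedure is strongly consistent for bounded outcomes. Their proof relies on limit theorems for annealing chains and on Vapnik–Chervonenkis theory. We give a short, self-contained proof that needs neither. The selected tree eventually fits the training data at least as well as the true regression function, and on a finite input space this single inequality forces convergence. The only limit theorem used is the strong law of large numbers. The argument also shows that the outcome need only be integrable.

**Keywords** Decision trees · Strong consistency · Simulated annealing · Least squares · Binary predictors

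## 1 Introduction

Binary predictors, such as indicators of genetic variants, often affect an outcome only in combination. The procedure logicDT of Lau et al. (2024) looks for such combinations. It searches over sets of Boolean conjunctions and scores each set by the training error of a decision tree grown on it. The main theoretical result on logicDT is its strong consistency: for a bounded outcome, the squared $L_2$ distance between the fitted tree and the regression function tends to zero almost surely (Theorem 1, Lau et al., 2024).

In this article, we derive this theorem from three elementary observations. First, annealing ends in a set of conjunctions with minimal training error, because its Markov chain is reversible. Second, a function whose training error does not exceed that of the regression function must be close to the regression function. Third, some set of conjunctions yields such a function.

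Earlier work is reviewed in Sect. 2. The procedure and the theorem are stated in Sect. 3. In Sects. 4 and 5, the two proofs are compared and the scope of the result is summarized. The complete proof is given in the Appendix.

## 2 Background and related work

### 2.1 The original consistency proof

The only earlier proof that we know of is in Appendix 2 of Lau et al. (2024). It rests on three lemmata. The first establishes aperiodicity of the annealing chains by a case analysis and then invokes two limit theorems from Van Laarhoven and Aarts (1987). The second determines a Vapnik–Chervonenkis (VC) dimension and deduces uniform convergence of the empirical risk from a deviation inequality, a bound on the growth function (Vapnik, 2000), and a summability argument. The third shows that every regression function can be represented. The lemmata are combined through an error decomposition from Györfi et al. (2002).

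We keep this division into search, estimation, and representation, but use none of these results.

### 2.2 Least squares and optimal trees

Comparing the empirical risk of an estimator with that of the true function and expanding the squares is a classical device, known as the basic inequality (see, e.g., van de Geer, 2000). Lemma 2 below is its usual form for linear least squares, with the indicators of the input values as regressors.

For trees that exactly minimize the empirical risk, Tan et al. (2024) give risk bounds for uniformly distributed binary inputs, and Xu et al. (2026) prove oracle inequalities by means of localized Rademacher complexities. These finer results allow the dimension to grow. They concern splits on single variables and involve no stochastic search.

### 2.3 Simulated annealing

Simulated annealing (Kirkpatrick et al., 1983) uses the acceptance rule of Metropolis et al. (1953), which is designed to make the chain reversible. The facts about reversibility and hitting times that we need are textbook material (e.g., Levin & Peres, 2017) and are reproved in the Appendix. Analyzing an annealing chain by restarting it when it first hits a target state is also a known idea. Jonasson and Magnusson (2021), for example, combine it with a spectral bound on the return probabilities of lazy chains.

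## 3 Logic decision trees

### 3.1 Preliminaries

Let $(\boldsymbol X,Y),(\boldsymbol X_1,Y_1),(\boldsymbol X_2,Y_2),\dots$ be independent and identically distributed in $\{0,1\}^p\times\mathbb R$, where $p$ is fixed and $\mathbb E|Y|<\infty$. The training data set $\mathcal D_n$ consists of the observations $1,\dots,n$. The regression function $\mu(\boldsymbol x)=\mathbb E[Y\mid\boldsymbol X=\boldsymbol x]$ is considered on the support

$$\mathcal X_0=\{\boldsymbol x:\mathbb P(\boldsymbol X=\boldsymbol x)>0\}.$$

After discarding a null set, all $\boldsymbol X_i$ lie in $\mathcal X_0$. For a real function $f$ on $\mathcal X_0$, we write

$$R_n(f)=\frac1n\sum_{i=1}^n\big(Y_i-f(\boldsymbol X_i)\big)^2,\qquad \|f\|^2=\sum_{\boldsymbol x\in\mathcal X_0}f(\boldsymbol x)^2 .$$

### 3.2 Core methodology of logicDT

A *literal* is an input variable or its negation. A *term* is a conjunction of one or more literals of distinct variables, and a *state* is a set of terms. The empty state is included, which is inessential (see Remark 3). A state is *eligible* if

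- it has at most `max_conj` terms and at most `max_vars` literals in total, and
- each of its terms is true for at least `conjsize` observations and false for at least `conjsize` observations.

For a state $s$, a tree $T_{n,s}$ is grown recursively. A node is split on a term of $s$ whenever its outcomes are not all equal and some term leaves at least `nodesize` $\ge1$ observations in each child. The rule for choosing among such terms plays no role here. Each leaf predicts the mean of its outcomes, and the *score* of the state is $\epsilon(s)=R_n(T_{n,s})$. As in the consistency analysis of Lau et al. (2024), no minimum impurity reduction is imposed, and the squared error (Brier score) is also used for binary outcomes.

Two eligible states are *neighbors* if they differ by one of the following moves:

- exchanging or negating a variable,
- adding a literal to a term or removing one from it,
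- adding or removing a term that consists of one literal.

Every move can be undone by a move, so this relation is symmetric. Let $d(s)$ be the number of neighbors of $s$. At temperature $t>0$, the search is a Markov chain $(Q_t(q))_{q\ge0}$ on the eligible states with an arbitrary initial state. It moves from $s$ to a neighbor $s'$ with probability

$$P_t(s,s')=\frac1{d(s)}\min\Big\{1,\;e^{(\epsilon(s)-\epsilon(s'))/t}\Big\}\tag{1}$$

and stays at $s$ with the remaining probability.

The theorem of Lau et al. (2024) concerns the search after it has converged. Thus, the fitted model is $T_n=T_{n,S_n}$, where the state $S_n$ has, given $\mathcal D_n$, the distribution

$$\lim_{t\searrow0}\;\lim_{q\to\infty}\;\mathbb P\big(Q_t(q)=\cdot\mid\mathcal D_n\big).\tag{2}$$

We allow both limits to be taken along arbitrary convergent subsequences. Such subsequences exist because there are finitely many states. This includes the original definition and makes a separate existence proof unnecessary.

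### 3.3 Controlling the complexity of logicDT models

Lau et al. (2024, Sect. 3.7) ask for `max_vars` and `max_conj` to be large enough for the true model and for `nodesize` and `conjsize` to be small enough. We make these conditions precise as follows, allowing all four hyperparameters to depend on $n$.

**(A1)** There is a state $s^*$ such that, on $\mathcal X_0$, the values of the terms of $s^*$ determine the value of $\mu$. For all large $n$, this state respects `max_vars` and `max_conj`.

**(A2)** There is a constant $c$ with $0<c<\min_{\boldsymbol x\in\mathcal X_0}\mathbb P(\boldsymbol X=\boldsymbol x)$ such that `nodesize` and `conjsize` are at most $cn$ for all large $n$.

If `max_vars` and `max_conj` are at least $p$, then (A1) holds for every $\mu$, with $s^*$ consisting of the $p$ input variables. Condition (A2) holds for all fixed values of `nodesize` and `conjsize`. In particular, it covers the fully grown trees of the original proof.

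For fixed `max_vars` and `max_conj`, condition (A1) is also necessary for consistency. If it fails, all trees lie in a finite union of linear subspaces of $\mathbb R^{\mathcal X_0}$, one for each state, and none of these subspaces contains $\mu$.

### 3.4 Consistency of logicDT

The following theorem contains Theorem 1 of Lau et al. (2024), in which $Y$ is bounded. Here, $\mathbb E_{\boldsymbol X}$ denotes the expectation over a new input with $T_n$ held fixed.

**Theorem 1** (Consistency of logicDT) *Let $\mathbb E|Y|<\infty$ and let the hyperparameters satisfy (A1) and (A2). Then, the models $T_n$ fitted by simulated annealing satisfy*

$$\mathbb E_{\boldsymbol X}\Big[\big(\mu(\boldsymbol X)-T_n(\boldsymbol X)\big)^2\Big]\xrightarrow[n\to\infty]{\text{a.s.}}0 .$$

The proof is given in the Appendix. Two consequences require no further work.

**Remark 1** Since $\mathcal X_0$ is finite, $T_n\to\mu$ almost surely at each of its points. For a binary outcome, the classifier $\mathbb 1(T_n\ge1/2)$ therefore eventually agrees with the Bayes classifier wherever $\mu\ne1/2$. Almost surely, its misclassification rate thus equals the Bayes rate for all large $n$.

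**Remark 2** By the law of the iterated logarithm (Hartman & Wintner, 1941), means of independent, identically distributed, centered variables with finite variance are almost surely $\mathcal O(\sqrt{\log\log n/n})$. If $\mathbb E[Y^2]<\infty$, Eq. (4) in the Appendix hence shows that the error in Theorem 1 is almost surely $\mathcal O(\log\log n/n)$.

## 4 Discussion

Table 1 lists what each proof requires.

**Table 1** Ingredients of the two consistency proofs

| Step | Lau et al. (2024) | This article |
|---|---|---|
| Search | Irreducibility, aperiodicity by cases, convergence to the stationary distribution, its zero-temperature limit | Irreducibility, reversibility |
| Estimation | VC dimension, uniform deviation inequality, growth function bound, summability | Cauchy–Schwarz inequality, strong law of large numbers |
| Representation | Expansion of $\mu$ in conjunctions, noise-free training data | The mean is the best constant in each leaf |
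| Assembly | Cited error decomposition | $R_n(T_n)\le\epsilon(s^*)\le R_n(\mu)$ |

The savings have two sources. First, consistency does not depend on how the search distributes its mass among the optimal states. An upper bound on the probability of each other state is enough, and such a bound holds whether or not the chain is periodic.

Second, the empirical risk is never compared with the true risk. Only the difference $R_n(f)-R_n(\mu)$ is used, in which the squared noise cancels. This removes the need for a uniform law of large numbers over the trees, as well as the need for bounded outcomes or even a finite variance.

The algorithmic scope is that of the original theorem. The number of predictors is fixed, the leaves hold constants, and the search is the idealized one in Eq. (2). Nothing is claimed about a particular finite cooling schedule. However, the search enters only through the inequality $\epsilon(S_n)\le\epsilon(s^*)$, so any search that almost surely achieves it for all large $n$ is consistent as well.

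## 5 Conclusion

The strong consistency of logicDT follows from the reversibility of its search and one comparison of training errors. The resulting proof is elementary, makes the conditions on the hyperparameters explicit, and extends the theorem from bounded to integrable outcomes.

## Appendix: Consistency proof

Deleting terms that are constant on $\mathcal X_0$ preserves (A1), so we assume that $s^*$ has no such terms. For $\boldsymbol x\in\mathcal X_0$, let

$$N_n(\boldsymbol x)=\sum_{i=1}^n\mathbb 1(\boldsymbol X_i=\boldsymbol x),\qquad Z_n(\boldsymbol x)=\frac1n\sum_{i=1}^n\big(Y_i-\mu(\boldsymbol x)\big)\,\mathbb 1(\boldsymbol X_i=\boldsymbol x).$$

We call $\mathcal D_n$ *saturated* if the bounds in (A1) and (A2) hold for $n$ and $N_n(\boldsymbol x)\ge cn$ for all $\boldsymbol x\in\mathcal X_0$. In this case, every term that is not constant on $\mathcal X_0$ meets the `conjsize` requirement. In particular, $s^*$ is eligible.

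The three lemmata below concern one fixed saturated data set. The first deals with the search.

**Lemma 1** (Annealing minimizes the score) *The distribution (2) is concentrated on the eligible states of minimal score.*

**Proof** Every eligible state is joined to the empty state by a path of neighbors. To see this, take a shortest term of a nonempty eligible state. If it has one literal, remove the term. Otherwise, delete one of its literals, making sure to keep a literal that is false somewhere on $\mathcal X_0$ if there is one. A nonconstant term then stays nonconstant, and constant terms occur only if `conjsize` $=0$. The new term is shorter than all other terms and hence not a duplicate. In both cases, we obtain an eligible neighbor with one literal fewer, and we can repeat.

Now let $o$ be a state of minimal score, let $\epsilon(s)>\epsilon(o)$, and fix $t>0$. Let $\tau$ be the time at which $Q_t$ first visits $o$. The finitely many eligible states are connected and all probabilities in Eq. (1) are positive. Hence, there are $m\in\mathbb N$ and $\delta>0$ such that, from any state, $o$ is reached within $m$ steps with probability at least $\delta$. Therefore, $\mathbb P(\tau>km)\le(1-\delta)^k\to0$ as $k\to\infty$.

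Put $w(a)=d(a)e^{-\epsilon(a)/t}>0$. For neighbors $a$ and $b$, Eq. (1) gives

$$w(a)P_t(a,b)=\min\big\{e^{-\epsilon(a)/t},\,e^{-\epsilon(b)/t}\big\}=w(b)P_t(b,a).$$

Reversing paths, we obtain $w(o)P_t^k(o,s)=w(s)P_t^k(s,o)\le w(s)$ for all $k\ge0$. Conditioning on $\tau$ thus yields

$$\begin{aligned}\mathbb P\big(Q_t(q)=s\big)&\le\mathbb P(\tau>q)+\sum_{j=0}^q\mathbb P(\tau=j)\,P_t^{\,q-j}(o,s)\\&\le\mathbb P(\tau>q)+\frac{d(s)}{d(o)}\,e^{-(\epsilon(s)-\epsilon(o))/t}.\end{aligned}\tag{3}$$

The right-hand side tends to zero as first $q\to\infty$ and then $t\searrow0$. □

The second lemma turns a small training error into a small distance from $\mu$.

**Lemma 2** (A good fit is close to $\mu$) *If $R_n(f)\le R_n(\mu)$, then $\|f-\mu\|\le2\|Z_n\|/c$.*

**Proof** Let $h=f-\mu$. Expanding the squares, grouping the observations by their input, and applying the Cauchy–Schwarz inequality gives

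$$0\ge R_n(f)-R_n(\mu)=\sum_{\boldsymbol x\in\mathcal X_0}\Big(\frac{N_n(\boldsymbol x)}n\,h(\boldsymbol x)^2-2h(\boldsymbol x)Z_n(\boldsymbol x)\Big)\ge c\|h\|^2-2\|h\|\,\|Z_n\|.\quad\square$$

The third lemma shows that such a fit is available to the search.

**Lemma 3** (The state $s^*$ fits at least as well as $\mu$) *It holds that $\epsilon(s^*)\le R_n(\mu)$.*

**Proof** Consider the observations in one leaf of $T_{n,s^*}$. If their outcomes are all equal, the tree makes no error on them.

Otherwise, each term of $s^*$ is constant on these observations. Indeed, observations with the same input are never separated, so a term taking both values would leave at least $cn\ge$ `nodesize` observations in each child, and the leaf would have been split. By (A1), $\mu$ is therefore constant on these observations. The tree predicts their mean outcome, which is the constant with the smallest sum of squared errors.

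In each leaf, the sum of squared errors of the tree is thus at most that of $\mu$. Summing over the leaves proves the claim. □

It remains to let $n$ grow.

**Proof of Theorem 1** The summands of $Z_n(\boldsymbol x)$ are independent, identically distributed, integrable, and centered. By the strong law of large numbers, almost surely $Z_n(\boldsymbol x)\to0$ and $N_n(\boldsymbol x)/n\to\mathbb P(\boldsymbol X=\boldsymbol x)>c$ for each of the finitely many $\boldsymbol x\in\mathcal X_0$. Hence, almost surely, $\mathcal D_n$ is saturated for all large $n$.

Outside one further null set for each $n$, Lemmata 1 and 3 show that saturated data satisfy

$$R_n(T_n)=\epsilon(S_n)\le\epsilon(s^*)\le R_n(\mu).$$

By Lemma 2, it follows almost surely that, for all large $n$,

$$\mathbb E_{\boldsymbol X}\Big[\big(\mu(\boldsymbol X)-T_n(\boldsymbol X)\big)^2\Big]\le\|T_n-\mu\|^2\le\frac4{c^2}\,\|Z_n\|^2,\tag{4}$$

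and the right-hand side tends to zero. □

**Remark 3** If the search is restricted to nonempty states, the reduction in Lemma 1 is stopped at a state with one literal. Any two such eligible states are joined by at most an exchange and a negation, so the states are still connected. If $s^*$ is empty, then $\mu$ is constant on $\mathcal X_0$, and any eligible state can take its place in Lemma 3.
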